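# A Complete Infinitary Axiomatization of Liveness for Polynomial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Platzer's refinement axioms for differential dynamic logic give sound proofs of liveness for ordinary differential equations (ODEs). Later completeness theorems for liveness need compact initial sets and open goals. This paper removes the topological restrictions by adding one Archimedean proof rule with countably many premises. For polynomial ODEs with rational coefficients, the extended calculus derives every valid liveness formula whose initial set, domain and goal are definable in real arithmetic. It also derives every valid Boolean combination of such safety and liveness formulas. Infinite derivations cannot be avoided. For one fixed affine ODE in seven variables, time-unbounded liveness from a compact set to a closed set is $\Pi^1_1$-complete. Hence no sound, effective, finitary calculus is complete for liveness, even with an oracle for safety. The nesting depth of the new rule can always be kept below $\omega_1^{\mathrm{CK}}$, and no smaller ordinal is a bound.

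**Keywords:** differential equations, liveness, differential dynamic logic, completeness

## 1 Introduction

Verifying a cyber-physical system often requires showing that its continuous dynamics make progress. For an ODE, the basic progress property is *liveness*: each solution from an initial set $R$ arrives in a goal $P$ and stays in a domain $Q$ on the way. In differential dynamic logic (dL), this is written

$$R\to\langle x'=f(x)\,\&\,Q\rangle P. \tag{1}$$

Tan and Platzer [21, 22] prove such formulas by refinement. They start from an existence property of solutions and turn it into (1) in finitely many steps, each justified by a safety property. They show that these steps are sound and account for the liveness arguments that they survey.

This paper asks which valid formulas (1) refinement can prove. The strongest published answers [1, 15] cover *robust* liveness, where $R$ is compact and $P,Q$ are open. Three difficulties arise outside this class: *i)* a solution may only touch the goal, *ii)* it may run along the boundary of the domain, and *iii)* arrival times may be unbounded, even over a compact initial set. The following results handle all three, for polynomial ODEs and formulas $R,Q,P$ of real arithmetic.

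- **Completeness.** The refinement axioms, the dL axioms for invariants, and one infinitary rule Arch derive every valid formula (1). There is no condition on the topology of $R,Q,P$ or on global existence of solutions. The same holds for Boolean combinations of safety and liveness formulas (Theorem 8).
- **Optimality.** Validity of (1) is $\Pi^1_1$-complete, already for a fixed ODE made of a clock, two harmonic oscillators and two constants (Theorem 10). Finite refinement is therefore incomplete even when all valid safety formulas are granted as axioms (Corollary 13). The ordinal depth needed for Arch is determined exactly (Corollary 14).

Table 1 gives the resulting classification. Full proofs are in Appendix A.

**Table 1.** Validity of (1). All lower bounds hold for one affine ODE without domain constraint. Finite derivability in the first row was known [1, 15].

| Initial set | Goal and domain | Validity | Nesting depth of Arch |
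|---|---|---|---|
| compact | open | $\Sigma^0_1$-complete | $0$ |
| arbitrary | open | $\Pi^0_2$-complete | $1$ |
| compact or arbitrary | closed or arbitrary | $\Pi^1_1$-complete | unbounded below $\omega_1^{\mathrm{CK}}$ |

## 2 Background

This section fixes the fragment of dL and the axioms used, following [21].

### 2.1 Syntax

Terms $p,q$ are polynomials with rational coefficients. The letters $P,Q,R,G,I,U,W$ denote first-order formulas of real arithmetic, called *arithmetic* formulas. They admit effective quantifier elimination [3]. The letter $\alpha$ denotes an ODE $x'=f(x)$ with polynomial right-hand side, which may mention constant parameters.

A *flat* formula is a Boolean combination of arithmetic formulas and of modal formulas $[\alpha\,\&\,Q]P$ and $\langle\alpha\,\&\,Q\rangle P$. It may contain several different ODEs. Examples are the *liveness formulas* (1), the *safety formulas* $R\to[\alpha\,\&\,Q]P$, and the refinements $\langle\alpha\,\&\,Q_0\rangle P_0\to\langle\alpha\,\&\,Q\rangle P$. The domain is omitted when it is $\mathit{true}$.

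### 2.2 Semantics

A state $\omega$ gives each variable a real value. Let $\gamma:[0,T_\omega)\to\mathbb R^d$ be the right-maximal solution of $\alpha$ from $\omega$. It is analytic, and it is unbounded if $T_\omega<\infty$. Formula $\langle\alpha\,\&\,Q\rangle P$ is true in $\omega$ iff, for some $\tau<T_\omega$, formula $Q$ holds on $\gamma([0,\tau])$ and $P$ holds at $\gamma(\tau)$. The box modality is its dual.

A formula is *valid* if it is true in all states. Formula $I$ is an *invariant* of $\alpha\,\&\,Q$ if $I\to[\alpha\,\&\,Q]I$ is valid. Arithmetic formulas are identified with the sets that they define. Topological terms refer to all free variables of the problem, including parameters.

### 2.3 Proof Calculus

Derivations use a classical sequent calculus with cut and real arithmetic. Antecedents $\Gamma$ are finite. Write $\alpha^t$ for $\alpha$ extended by a fresh clock $t'=1$.

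**Lemma 1 (Axioms of dL [17, 21]).** *The following are sound axioms or derived axioms of dL.*

$$
\begin{array}{ll}
\langle\cdot\rangle & \langle\alpha\,\&\,Q\rangle P\leftrightarrow\neg[\alpha\,\&\,Q]\neg P\\
\mathrm K & [\alpha\,\&\,Q](R\to P)\to([\alpha\,\&\,Q]R\to[\alpha\,\&\,Q]P)\\
\mathrm{dW} & [\alpha\,\&\,Q]P\qquad\text{if }Q\to P\text{ is valid}\\
\mathrm{dC} & [\alpha\,\&\,Q]R\land[\alpha\,\&\,Q\land R]P\to[\alpha\,\&\,Q]P\\
\mathrm{DMP} & [\alpha\,\&\,Q](Q\to R)\to([\alpha\,\&\,R]P\to[\alpha\,\&\,Q]P)\\
\mathrm{DX} & [\alpha\,\&\,Q]P\leftrightarrow(Q\to P\land[\alpha\,\&\,Q]P)\\
\mathrm{Clk} & [\alpha\,\&\,Q]P\leftrightarrow[\alpha^t\,\&\,Q]P\qquad\text{if }t\text{ does not occur in }\alpha,Q,P\\
\mathrm{Inv} & I\to[\alpha\,\&\,Q]I\qquad\text{if }I\text{ is an invariant of }\alpha\,\&\,Q\\
\mathrm{BEx} & \langle\alpha^t\rangle(|x|^2\ge n\lor t>n)\qquad(n\in\mathbb N)\\
\mathrm K\langle\&\rangle & [\alpha\,\&\,Q\land\neg P]\neg G\to(\langle\alpha\,\&\,Q\rangle G\to\langle\alpha\,\&\,Q\rangle P)\\
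\mathrm{SAR} & [\alpha\,\&\,R\land\neg(P\land Q)]Q\to(\langle\alpha\,\&\,R\rangle P\to\langle\alpha\,\&\,Q\rangle P)
\end{array}
$$

Axiom Clk is a case of differential ghosts. Axiom Inv is the completeness theorem for invariants [17], and its side condition is decidable. The last three axioms are from [21]. Axioms K, dW and DMP allow postconditions of boxes to be conjoined and weakened, and their domains to be strengthened. Such steps are called *monotonicity*.

Below, dL may be any sound, effective, finitary calculus that contains Lemma 1.

## 3 Liveness via Archimedean Refinements

Let $\mathrm{dL}^\infty$ be dL with the following rule.

**Lemma 2 (Archimedean rule).** *Rule Arch is sound. Rule $\mathrm{Arch}_0$ derives from one application of it.*

$$
\mathrm{Arch}\quad\frac{\Gamma\vdash[\alpha\,\&\,Q\land q\le n](np\ge1\to P)\qquad\text{for all integers }n\ge1}{\Gamma\vdash[\alpha\,\&\,Q](p>0\to P)}
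$$

$$
\mathrm{Arch}_0\quad\frac{\Gamma,\ q\le n,\ np\ge1\vdash\phi\qquad\text{for all integers }n\ge1}{\Gamma,\ p>0\vdash\phi}
$$

The rule expresses two facts. A polynomial is bounded along a finite piece of a solution, and a positive real number is at least $1/n$ for some $n$.

For an ordinal $\mu$, a sequent has *depth at most $\mu$* if it is derivable in dL from conclusions of Arch whose premises all have depth less than $\mu$. Depth $0$ thus means derivability in dL.

All liveness proofs in this paper end with the same chain of refinements:

$$
\langle\alpha^t\rangle(|x|^2\ge n\lor t>n)\ \xrightarrow{\ \mathrm K\langle\&\rangle\ }\ \langle\alpha^t\rangle P\ \xrightarrow{\ \mathrm{SAR}\ }\ \langle\alpha^t\,\&\,Q\rangle P.
$$

**Lemma 3 (Standard refinement).** *Let $t$ be fresh for $\alpha,Q,P$, and put*
$$\psi_n\equiv[\alpha^t\,\&\,\neg(P\land Q)](Q\land|x|^2<n\land t\le n).$$
*Then $\psi_n\to\langle\alpha\,\&\,Q\rangle P$ is derivable in dL. Every state satisfying $\langle\alpha\,\&\,Q\rangle P$ satisfies some $\psi_n$.*

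*Example 1.* Let $\alpha$ be $u'=(1-2v)u,\ v'=1$, started at $u=1,\ v=0$. The solution follows the transcendental curve $u=e^{v-v^2}$. It meets the goal $u=1\land v=1$ at one instant, and any change of the initial value of $u$ makes it miss. Polynomial enclosures of increasing accuracy prove $[\alpha](n(u-1)^2\ge1\to v\ne1)$ for each $n$. Rule Arch combines them into the exact statement $[\alpha](v=1\to u=1)$. With it, $\mathrm K\langle\&\rangle$ refines $\langle\alpha\rangle\,v=1$ to the desired property.

## 4 Completeness

The proof turns an underivable flat formula into a real state that falsifies it. This avoids having to find an argument that is uniform over the initial set.

### 4.1 Archimedean Theories

Fix a finite list of variables $z$ and a further variable $t$. Consider the flat formulas with free variables among $z,t$. A set $\Delta$ of them is an *Archimedean theory* if:

- it contains $t=0$, and exactly one of $\psi,\neg\psi$ for each $\psi$;
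- it contains $\psi$ whenever $\Gamma\vdash\psi$ is derivable in dL for some finite $\Gamma\subseteq\Delta$;
- it contains the succedent of the conclusion of an instance of Arch whenever it contains the succedents of all the premises.

**Lemma 4 (Theories and states).** *Let $\phi$ be a flat formula in the variables $z$ that is not derivable in $\mathrm{dL}^\infty$. Then some Archimedean theory contains $\neg\phi$. For every Archimedean theory $\Delta$ there is a state $\omega$ such that the arithmetic formulas in $\Delta$ are exactly those true in $\omega$.*

### 4.2 Box Modalities

The next step extends this agreement to box formulas. Let $\alpha$ be an ODE in the variables $z$. Let $\omega(t)=0$, and let $\gamma$ be the solution of $\alpha^t$ from $\omega$. The starting point is a variant of the invariant enclosures of Platzer and Qian [15].

**Lemma 5 (Tubes).** *Let $b\in[0,T_\omega)$ be rational, and let $U$ be open and contain $\gamma([0,b])$. There is an invariant $I$ of $\alpha^t$ such that $I\land t\le b\to U$ is valid and $I$ holds in all states with $t=0$ near $\omega$.*

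Now let $\Delta$ be an Archimedean theory with state $\omega$. Rule Arch removes the openness assumption.

**Lemma 6 (Exact enclosures).** *If $b\in[0,T_\omega)$ is rational and $W$ holds on $\gamma([0,b])$, then $[\alpha^t](t\le b\to W)\in\Delta$.*

Domain constraints need more work. The solution may violate $Q$ at a single irrational instant, and the calculus must still recognize that it stops there.

**Lemma 7 (True boxes).** *If $[\alpha^t\,\&\,Q]P$ is true in $\omega$, then it belongs to $\Delta$.*

*Proof Sketch (Appendix A).* If there is a first instant outside $Q$, then analyticity gives a polynomial $h$ that changes sign along $\gamma$ at that instant. By Lemma 6, the theory knows that $h=0$ implies $\neg Q$ on a small time window. This makes $h<0$ invariant on that window within $Q$. ∎

### 4.3 Liveness

**Theorem 8 (Completeness).** *A flat formula is valid iff it is derivable in $\mathrm{dL}^\infty$. In particular, every valid liveness formula $R\to\langle x'=f(x)\,\&\,Q\rangle P$ with polynomial $f$ and arithmetic $R,Q,P$ is derivable.*

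*Proof.* Soundness follows from Lemmas 1 and 2. Suppose that $\phi$ is not derivable. Let $z$ list its variables, and take $\Delta\ni\neg\phi$ and $\omega$ from Lemma 4.

A box formula in the variables $z$ that is true in $\omega$ belongs to $\Delta$, by Lemma 7 and Clk. A diamond formula that is true in $\omega$ belongs to $\Delta$, by Lemmas 3 and 7. If a modal formula is false in $\omega$, then its dual with negated postcondition is true. Its negation then belongs to $\Delta$ by $\langle\cdot\rangle$.

Thus membership in $\Delta$ agrees with truth in $\omega$ on all constituents of $\phi$, and hence on their Boolean combinations. So $\phi$ is false in $\omega$. ∎

Open goals need little of this power. The first claim below is known from [1, 15] and is proved again here for the axioms of Lemma 1.

**Corollary 9 (Open goals).** *Let (1) be valid with $P,Q$ open. If $R$ is compact, then (1) has depth $0$. For arbitrary $R$, it has depth at most $1$.*

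## 5 Necessity of Infinite Derivations

The lower bounds use one ODE. It is globally Lipschitz and has explicit solutions:

$$
\alpha_o\ \equiv\ t'=1,\quad u_0'=-v_0,\ v_0'=u_0,\quad u_1'=-2v_1,\ v_1'=u_1,\quad y_1'=0,\ y_2'=0.
$$

**Theorem 10 (Complexity of liveness).** *Under many-one reductions, validity of (1) is:*

1. *$\Sigma^0_1$-complete for compact $R$ and open $P,Q$;*
2. *$\Pi^0_2$-complete for open $P,Q$;*
3. *$\Pi^1_1$-complete in general.*

*Hardness holds for the fixed ODE $\alpha_o$ with $Q\equiv\mathit{true}$. In case 2 it holds with bounded $R$. In case 3 it holds with compact $R$ and closed $P$.*

The ODE performs no computation. The constants $y_1,y_2$ hold an infinite computation in their digits, and the goal is reached when an error in those digits comes to light.

### 5.1 Reading Digits

Put $\zeta_0=u_0+iv_0$ and $\zeta=u_1+i\sqrt2\,v_1$. Start at $t=0$ with $\zeta_0=\zeta=1$, so that $\zeta_0=e^{it}$ and $\zeta=e^{i\sqrt2t}$. The *sampling times* are $t\in2\pi\mathbb N$, which are the times with $\zeta_0=1$.

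Let $\theta=3+2\sqrt2$. Given a rational approximation $\varpi$ of $\pi$, an integer $k_0$, and a *phase* $\xi\in(-\frac12,\frac12)$, define the readings

$$
\hat T=\theta^{k_0}+\frac{\sqrt2\,t}{\varpi},\qquad
\hat D=\frac{\operatorname{Im}(w\zeta)}{\varpi\,(1+\operatorname{Re}(w\zeta))},\qquad\text{where }w=e^{2\pi i\xi}.
$$

Set $\hat D=\infty$ if $w\zeta=-1$. The readings are definable in real arithmetic from $t,\zeta,w$.

A *step relation* $H(k,k')$ on integers is a positive Boolean combination of atoms $ak+bk'+c\le0$ with integer coefficients, having $2k-k'\le0$ as a conjunct. An *$H$-sequence* is a finite or infinite sequence $k_0,k_1,\dots$ whose consecutive terms satisfy $H$. Its *value* is $\sum_{i\ge1}\theta^{-k_i}$.

The formula $H^<$ is obtained from $H$ by replacing each atom with $\theta^c\hat T^a\hat D^{-b}<2$ and adding the conjunct $\hat D>0$. The formula $H^\le$ uses $\le2$ and $\hat D\ge0$ instead. When $b>0$, the inequality is read after multiplication by $\hat D^b$. Two alarms are defined from these formulas:

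$$
\text{closed alarm: }\ |\hat T\hat D|\le\tfrac45\land\neg H^<,\qquad\quad
\text{open alarm: }\ |\hat T\hat D|<\tfrac45\land\neg H^\le.
$$

The open alarm implies the closed one. A phase is *initialized* if $|\hat T\hat D|\le\frac12$ at time $0$.

**Lemma 11 (Phase decoding).** *From finitely many step relations one can compute $\varpi$ and $K$ such that the following hold for each of these relations $H$ and each $k_0\ge K$.*

*(a) The value of an infinite $H$-sequence from $k_0$ is an initialized phase that raises the closed alarm at no sampling time.*

*(b) An initialized phase that raises the open alarm at no sampling time is the value of an $H$-sequence from $k_0$. If this sequence is finite, then $\hat D=0$ and $H^\le$ hold together at some sampling time.*

*Proof Sketch (Appendix A).* At sampling times, the readings approximate points of a translate of the lattice $\mathbb Z[\sqrt2]$, embedded in the plane. Norms of lattice elements are integers. In (a), this confines small products $\hat T\hat D$ to readings close to $(\theta^{k_i},\theta^{-k_{i+1}})$. In (b), the ban on small negative products forces each such reading to have a successor. ∎

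### 5.2 Encoding Recurrence

A *machine* is a nondeterministic finite automaton with finitely many counters, all initially zero. A transition increments a counter, decrements a nonzero counter, tests a counter for zero, does nothing, or emits a *mark*.

**Lemma 12 (Machines as step relations).** *From a machine one can compute a step relation $H_1$, an integer $\rho\ge2$, and arbitrarily large $k_0$ with these properties.*

- *Relation $H_1$ is the conjunction of $k'\ge2k$ with a disjunction of linear equations, each involving $k'$.*
- *Infinite $H_1$-sequences from $k_0$ correspond to infinite runs of the machine.*
- *Along these sequences $k_{i+1}\ge\rho k_i$, and $k_{i+1}\ge\rho^2k_i$ holds exactly at the steps that simulate marks.*

*Proof Sketch of Theorem 10 (Appendix A).* Three phases $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$ are monitored. The digit positions of $\xi_1$ must describe a run. Those of $\xi_1+\xi_2$ must grow by a factor of at least $\rho$, so the digits of $\xi_2$ fit only into marked steps. The closed alarm forces $\xi_2$ to have infinitely many digits. Some solution therefore avoids the goal iff some run has infinitely many marks. ∎

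### 5.3 Consequences for Proof Calculi

Validity of safety formulas is only $\Pi^0_2$, as shown in Appendix A. This limits every finite method that reduces liveness to safety.

**Corollary 13 (Incompleteness relative to safety).** *No sound, effective, finitary calculus derives all valid formulas $R\to\langle\alpha_o\rangle P$ with compact $R$ and closed $P$. This remains so if all valid safety formulas, for all polynomial ODEs, are added as axioms.*

Let $\omega_1^{\mathrm{CK}}$ be the least noncomputable ordinal.

**Corollary 14 (Exact depth).** *Every valid flat formula has depth less than $\omega_1^{\mathrm{CK}}$. For every $\mu<\omega_1^{\mathrm{CK}}$, some valid formula $R\to\langle\alpha_o\rangle P$ with compact $R$ and closed $P$ has depth greater than $\mu$.*

Flatness cannot be dropped from Theorem 8. Truth of the existential closures of the formulas $R\land[\alpha_o]\neg P$ is $\Sigma^1_1$-hard by Theorem 10, whereas derivability in $\mathrm{dL}^\infty$ is $\Pi^1_1$.

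## 6 Related Work

**Completeness for ODEs.** The refinement axioms are due to Tan and Platzer [21, 22]. The present proof also rests on the complete axiomatization of invariants [17], for which [13] gives an alternative. Full dL is complete relative to its discrete or its continuous fragment [14]. Those oracles are much stronger than the one in Corollary 13.

Platzer and Qian [15] prove completeness for open properties of compact initial value problems. This was extended to robust, time-unbounded reachability of hybrid programs [1] and to time-bounded safety with boundary contact at time zero [16]. For linear ODEs, open time-bounded properties need only linear arithmetic [18]. These results give finite proofs, and [1] also covers discrete dynamics. Theorem 8 covers ODEs only and uses infinite proofs, but it needs no robustness.

As noted in [15], finitary completeness for compact goals would decide the bounded continuous Skolem problem (see [4]). That time-bounded question is not settled here. Without a time bound, Theorem 10 rules out finitary completeness as soon as either compactness of the initial set or openness of the goal is dropped.

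**Infinitary Rules.** The construction in Lemma 4 is the classical one for $\omega$-logic [11], which Goldblatt applied to program logics [6]. Archimedean rules are known from probability logic [23]. The new step is that one such rule fixes the meaning of the ODE modalities, including at boundary contacts and under blow-up. Corollary 14 parallels the need for all computable ordinals in termination proofs under countable nondeterminism [2], although $\alpha_o$ is deterministic.

**Hardness for Linear Dynamics.** Escape from a polytope is decidable for linear ODEs [12]. Multiple reachability for discrete linear systems is undecidable [9]. Lemma 12 adapts the encodings of Minsky [10] and Conway [5], and recurrence is a standard source of $\Sigma^1_1$-hardness [7]. The digit expansions of Section 5.1 are related to Ostrowski numeration, which Hieronymi [8] used to connect quadratic irrationals with monadic second-order logic.

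## 7 Conclusion

One Archimedean rule makes refinement complete for liveness of polynomial ODEs with arithmetic specifications. Finite derivations cannot achieve this even for one affine ODE, and an oracle for safety does not close the gap. It remains open whether the same rule, together with an infinitary rule for loops, suffices for liveness of hybrid programs.

## Appendix A: Proofs

### A.1 Completeness

**Proof of Lemma 2.** Take a state satisfying $\Gamma$ and a finite piece of its solution that stays in $Q$ and ends with $p>0$. For large $n$, the inequality $q\le n$ holds throughout and $np\ge1$ holds at the end. Premise $n$ then gives $P$ at the end. So Arch is sound.

Every arithmetic formula is an invariant of the ODE $t'=0$. Hence DX and Inv derive
$$[t'=0\,\&\,Q]P\leftrightarrow(Q\to P). \tag{2}$$
To derive $\mathrm{Arch}_0$, apply Arch to this ODE with antecedent $\Gamma,\neg\phi$, with $Q\equiv\mathit{true}$ and $P\equiv\mathit{false}$. Then rewrite its premises and conclusion by (2). ∎

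**Proof of Lemma 3.** Let $G\equiv|x|^2\ge n\lor t>n$. By monotonicity, $\psi_n$ implies $[\alpha^t\,\&\,\neg P]\neg G$ and $[\alpha^t\,\&\,\neg(P\land Q)]Q$. Axiom BEx gives $\langle\alpha^t\rangle G$. Then $\mathrm K\langle\&\rangle$ gives $\langle\alpha^t\rangle P$, and SAR gives $\langle\alpha^t\,\&\,Q\rangle P$. Axioms Clk and $\langle\cdot\rangle$ remove the clock.

Conversely, let time $\tau$ witness the diamond formula. Every initial piece of the solution within $\neg(P\land Q)$ ends before $\tau$, so it lies in $Q$. Choose $n$ above the values of $|x|^2$ and $t$ up to time $\tau$. ∎

**Proof of Lemma 4.** Call a finite set $\Gamma$ *consistent* if $\Gamma\vdash\mathit{false}$ is not derivable in $\mathrm{dL}^\infty$. The set $\{t=0,\neg\phi\}$ is consistent, because $t$ is not free in $\phi$ and $\exists t\,(t=0)$ is valid.

There are countably many flat formulas and countably many instances of Arch. Treat them in turn, extending the current consistent set $\Gamma$ as follows.

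- For a formula $\psi$, add $\psi$ or $\neg\psi$ while keeping consistency.
- For an instance with conclusion $\chi$ and premises $\chi_n$, add $\chi$ if this is consistent. Otherwise $\Gamma\vdash\chi$ is not derivable. By Arch, some $\Gamma\vdash\chi_n$ is not derivable, and $\neg\chi_n$ is added.

The union of these sets is an Archimedean theory containing $\neg\phi$.

Now let $\Delta$ be any Archimedean theory. Closure under Arch and (2) give, for all terms $p,q$:
$$\text{if }(p>0)\in\Delta,\text{ then }(q\le n\land np\ge1)\in\Delta\text{ for some }n. \tag{3}$$
With $p=1$ and $q=|z|^2$, this shows that $\omega(z_i)=\sup\{r\in\mathbb Q:(r<z_i)\in\Delta\}$ is a real number. Put $\omega(t)=0$. Every open rational box around $\omega$ belongs to $\Delta$. Hence so does every arithmetic neighborhood of $\omega$.

If $p(\omega)>0$, it follows that $(p>0)\in\Delta$. If $p(\omega)\le0$, then $(np<1)\in\Delta$ for all $n$, so $(p>0)\notin\Delta$ by (3). Quantifier elimination extends this agreement to all arithmetic formulas. ∎

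**Proof of Lemma 5.** Write $\gamma(s)=(y(s),s)$ with $y'=F(y)$, where $F$ extends $f$ by zeros for the parameters. Choose $\varepsilon\in(0,1]$ such that $(z,s)\in U$ whenever $s\in[0,b]$ and $|z-y(s)|\le2\varepsilon$. Let $L$ be a Lipschitz constant of $F$ on a ball containing all points within distance $2$ of $y([0,b])$.

Choose an integer $m>(2L+2)(1+b)$ and a rational $\delta>0$ such that $r(t)=\delta^2(1+t)^m\le\varepsilon^2$ on $[0,b]$. By Weierstrass approximation in the $C^1$ norm, some vector $g(t)$ of rational polynomials satisfies $|g-y|<\delta$ and $|g'-F(g)|<\delta$ on $[0,b]$. Put
$$I\ \equiv\ t>b\ \lor\ \big(t\ge0\land|z-g(t)|^2\le r(t)\big).$$
Where $0\le t\le b$ and $|z-g|^2=r$, the Lie derivative of $|z-g|^2$ is
$$2(z-g)\cdot(F(z)-g')\ \le\ 2Lr+2\delta\sqrt r\ \le\ (2L+2)r\ <\ r'.$$
So no solution leaves the tube while $t\le b$, and $I$ is invariant. The choice of $\varepsilon$ makes $I\land t\le b\to U$ valid. The last claim follows from $|y(0)-g(0)|<\delta$. ∎

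**Proof of Lemma 6.** Write $W$ in conjunctive normal form with atoms $p>0$ and $p\le0$. By monotonicity it suffices to treat one clause. Use induction on its number of non-strict atoms.

If there are none, the clause is open. The invariant $I$ of Lemma 5 is true in $\omega$, so it belongs to $\Delta$. Axiom Inv and monotonicity give the claim.

Otherwise the clause has the form $p\le0\lor W_0$. For each $n\ge1$, the weaker clause $1-np>0\lor W_0$ holds on $\gamma([0,b])$ and has fewer non-strict atoms. By induction and monotonicity,
$$[\alpha^t]\big(np\ge1\to(t\le b\to W_0)\big)\in\Delta\qquad\text{for all }n.$$
Closure under Arch with $q=0$ gives $[\alpha^t](p>0\to(t\le b\to W_0))\in\Delta$, as required. ∎

**Proof of Lemma 7.** By closure under Arch with $p=1$ and $q=|z|^2+t^2$, it suffices to treat the domains $Q\land q\le n$. So assume that $Q$ is bounded. The solution $\gamma$ is unbounded, through its clock or through blow-up, so it leaves $Q$.

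If $Q$ is false in $\omega$, then $\neg Q\in\Delta$ and DX gives the claim. Otherwise let $E=\{s:\gamma([0,s])\subseteq Q\}$ and $\sigma=\sup E<T_\omega$. By assumption, $P$ holds on $\gamma(E)$.

We construct a rational $b\in(\sigma,T_\omega)$ and formulas $I,W$ such that:

- $W$ holds on $\gamma([0,b])$, and $I$ holds in $\omega$;
- $I\to t<b$ and $I\land Q\land W\to P$ are valid;
- $I$ is an invariant of $\alpha^t\,\&\,Q\land(t\le b\to W)$.

These suffice. Lemma 6 and monotonicity give $[\alpha^t\,\&\,Q](t\le b\to W)\in\Delta$. Axiom Inv and monotonicity give $[\alpha^t\,\&\,Q\land(t\le b\to W)]P\in\Delta$. Axiom dC combines the two.

Take $Q$ to be quantifier-free. By analyticity, each of its polynomials has constant sign along $\gamma$ on small open intervals on either side of $\sigma$.

*Case $\sigma\in E$.* Then $Q$ is false on $\gamma((\sigma,b])$ for some rational $b>\sigma$. Take
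$$I\equiv t<b,\qquad W\equiv(Q\to P)\land(t=b\to\neg Q).$$
The restricted domain excludes $t=b$, so $I$ is invariant. The other conditions are immediate.

*Case $\sigma\notin E$.* Then $\sigma>0$, and $Q$ holds before time $\sigma$ but fails at $\sigma$. Some polynomial of $Q$ therefore has a zero of finite order $m\ge1$ along $\gamma$ at $\sigma$. Let $h$ be its $(m-1)$-st Lie derivative, with the sign chosen so that $(h\circ\gamma)'(\sigma)>0$. Then $h(\gamma(\sigma))=0$.

Choose rationals $0<a<\sigma<b<T_\omega$ such that $h\circ\gamma$ is strictly increasing on $[a,b]$. Take
$$
\begin{aligned}
I&\equiv t<a\lor(t<b\land h<0),\\
W&\equiv(I\to P)\land(t=a\to h<0)\land(t=b\to h>0)\land(t\ge a\land h=0\to\neg Q).
\end{aligned}
$$
Along $\gamma([0,b])$, formula $I$ holds exactly before time $\sigma$. This gives the first two conditions.

For invariance, consider any solution that starts in $I$ and stays in the restricted domain. While $a\le t\le b$, the polynomial $h$ does not vanish. It is negative at the first such moment, by $I$ or by the conjunct for $t=a$. So it stays negative. The conjunct for $t=b$ then shows that $t=b$ is never reached. Hence $I$ holds throughout. ∎

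**Proof of Corollary 9.** Let $R$ be compact, and let $\omega\in R$ with $\omega(t)=0$. Since $P,Q$ are open, some rational time $b>0$ witnesses liveness from $\omega$. Choose an integer $n>b$ with $|x|^2<n$ on $\gamma([0,b])$. Apply Lemma 5 to the open formula
$$U\equiv Q\land|x|^2<n\land(t\ne b\lor P),$$
and put $J\equiv I\land t<b$.

Since $I\land t=b$ implies $P\land Q$, formula $J$ is an invariant of $\alpha^t\,\&\,\neg(P\land Q)$. It also implies the postcondition of $\psi_n$. So $J\to\langle\alpha\,\&\,Q\rangle P$ is derivable by Inv and Lemma 3. By compactness, finitely many such formulas $J$ cover $R\land t=0$. A case split and elimination of the fresh variable $t$ derive (1).

An arbitrary $R$ is a finite union of sets $R_i\equiv e=0\land q_1>0\land\dots\land q_m>0$. For each of them, apply $\mathrm{Arch}_0$ with $p=q_1\cdots q_m$ and $q=|z|^2$. The set $R_i\land|z|^2\le n\land np\ge1$ is compact, because it is unchanged when each $q_j>0$ is replaced by $q_j\ge0$. So all premises have depth $0$. ∎

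### A.2 Lower Bounds

**Proof of Lemma 11.** Let $N\ge3$ bound $|a|+|b|$ over all atoms, and put $\eta=1/(200N)$. Write $A\approx B$ if $A=Be^{\epsilon}$ with $|\epsilon|\le\eta$. Choose $\varpi$ with $|\log(\varpi/\pi)|\le\eta/2$, and $K$ with $\theta^K\ge100/\eta$. Put $T_0=\theta^{k_0}$.

For $\beta=m+n\sqrt2\in\mathbb Z[\sqrt2]$, let $\bar\beta=m-n\sqrt2$. If $\beta\ne0$, the norm $\beta\bar\beta$ is a nonzero integer. The positive elements of norm $1$ are the integer powers of $\theta$, and $\bar\theta=\theta^{-1}$.

*Samples.* A *sample* is a point
$$(T,D)=(T_0+\beta,\ \xi-\bar\beta)\qquad\text{with }\beta\in\mathbb Z[\sqrt2],\quad\beta\ge0,\quad|D|<\tfrac12.$$
If $|D|<\frac12$, then $|\bar\beta|<1$. Since $\beta=2\sqrt2\,n+\bar\beta$, the condition $\beta\ge0$ is then equivalent to $n\ge0$. Also $D=\xi+n\sqrt2-m$. So samples correspond bijectively to the sampling times $2\pi n$ with finite $\hat D$. At such a time,
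$$\hat T=T_0+2\sqrt2\,n\,\pi/\varpi,\qquad\hat D=\tan(\pi D)/\varpi.$$

The choices of $\varpi$ and $K$ give $\hat T\approx T$ and $|\hat D|\ge e^{-\eta/2}|D|$. Hence $|\hat T\hat D|\le\frac45$ implies $|TD|\le0.81$. If $|TD|\le1$, then $|D|\le\eta/100$, and so $\hat D\approx D$.

The following test will be used in both parts.

> (∗) If a sample has $|TD|\le1$, $T\approx\theta^k$ and $D\approx\theta^{-k'}$ for integers $k,k'$, then $H^<$, $H^\le$ and $H(k,k')$ are equivalent.

Indeed, $\theta^c\hat T^a\hat D^{-b}$ equals $\theta^{ak+bk'+c}$ up to a factor between $e^{-1/100}$ and $e^{1/100}$. The latter power is either at most $1$ or at least $\theta>5$.

*Part (a).* Put $T_i=\sum_{j\le i}\theta^{k_j}$ and $D_i=\sum_{j>i}\theta^{-k_j}$. Each $(T_i,D_i)$ is a sample. Since $k_{j+1}-k_j\ge k_0$, we have $T_i\approx\theta^{k_i}$, $D_i\approx\theta^{-k_{i+1}}$ and $T_iD_i\le2/T_0$. So the phase is initialized, and $H^<$ holds at these samples by (∗).

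It remains to show that no other sample has $|TD|\le0.81$. Such a sample would satisfy $T_i<T<T_{i+1}$ for some $i$. Put $\beta=T-T_i$. Then $0<\beta<\theta^{k_{i+1}}$ and $\bar\beta=D_i-D$, so
$$\beta\bar\beta=\beta D_i-\beta D\in(-0.81,\ 1.82).$$
The norm is therefore $1$, and $\beta=\theta^j$ with $j\le k_{i+1}-1$. This gives
$$\beta D=\beta D_i-1\le1.01/\theta-1<-0.82.$$
As $T>\beta$, it follows that $TD<-0.82$, a contradiction.

*Part (b).* A sample with $|TD|\le0.79$ has $|\hat T\hat D|<\frac45$. It therefore satisfies $H^\le$, which includes $\hat D\ge0$ and $\hat T^2\hat D\le2$. Then $T^2D\le3$, and so:

> (†) Every sample with $|TD|\le0.79$ satisfies $H^\le$ and $0\le TD\le\eta/30$.

We construct an $H$-sequence inductively, together with samples
$$(T_i,D_i)=\Big(\sum_{j\le i}\theta^{k_j},\ \ \xi-\sum_{1\le j\le i}\theta^{-k_j}\Big)$$
that satisfy $|T_iD_i|\le0.79$ and $T_i\approx\theta^{k_i}$. For $i=0$ these hold because the phase is initialized. If $D_i=0$, stop. Then $\xi$ is the value of the finite sequence, and $\hat D=0$ and $H^\le$ hold at this sample.

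Otherwise $D_i>0$. Choose the integer $k$ with $\kappa=D_i\theta^k\in(\frac12,\frac\theta2]$. By (†),
$$T_i\theta^{1-k}=\theta\,T_iD_i/\kappa<\eta/2.$$
For $j\in\{k-1,k\}$, the point $(T_i+\theta^j,\ D_i-\theta^{-j})$ is therefore a sample. The product of its coordinates is
$$\nu_j=(1+T_i\theta^{-j})(D_i\theta^j-1).$$
By (†), neither product lies in $[-0.79,0)$.

- Since $\kappa>\frac12$, we have $\nu_k>-0.79$. Hence $\nu_k\ge0$.
- Since $\kappa/\theta\le\frac12$, we have $\nu_{k-1}<0$. Hence $\nu_{k-1}<-0.79$. This gives $1-\kappa/\theta>0.78$, so $\kappa<1.29$ and $\nu_k<0.3$.

Put $k_{i+1}=k$. The new sample satisfies the induction hypothesis. By (†), $0\le\theta^kD_{i+1}\le\eta/30$, so $D_i=\theta^{-k}+D_{i+1}\approx\theta^{-k}$. Now (∗) at $(T_i,D_i)$ gives $H(k_i,k_{i+1})$.

If the construction never stops, then $D_i\to0$, and $\xi$ is the value of the infinite sequence. ∎

**Proof of Lemma 12.** Remove self-loops by inserting idle transitions. Give each counter its own odd prime $\ell$. Represent counter values $c_\ell$ by any integer $j=2^e\prod_\ell\ell^{c_\ell}$. Let $\lambda$ be a power of two, fixed below. Simulate transitions by the following steps, each enabled iff its result is an integer.

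| Transition | Step |
|---|---|
| increment | $j'=\lambda\ell j$ |
| decrement | $\ell j'=\lambda j$ |
| idle | $j'=\lambda j$ |
| mark | $j'=\lambda^2j$ |
| zero test | $\ell j'=\lambda(j-r)$, then $j''=\lambda\ell j'+\lambda^2r$ |

A zero test has one branch for each $0<r<\ell$, passing through its own fresh control state. Some branch is enabled iff $\ell\nmid j$, and then $j''=\lambda^2j$. Every step has the form $mj'=aj+b$ and changes the control state.

Give the control states $s$ distinct primes $p_s$, different from $2$ and from the counter primes. Let $M$ be their product. Encode the configuration $(s,j)$ by
$$\operatorname{code}(s,j)=Mp_sj+M/p_s.$$
For a step $mj'=aj+b$ from $s$ to $s'$, include in $H_1$ the equation
$$mp_s\,(k'-M/p_{s'})=p_{s'}\big(a\,(k-M/p_s)+bMp_s\big).$$

If $k$ encodes a control state other than $s$, then $p_s\mid k$. The equation has no integer solution $k'$ in that case, as reduction modulo $p_s$ shows. If $k=\operatorname{code}(s,j)$, the equation becomes
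$$m\,(k'-M/p_{s'})=Mp_{s'}(aj+b).$$
Since $m$ is coprime to $M$, it has an integer solution iff the step is enabled. That solution is $\operatorname{code}(s',j')$.

Let $B$ be the largest prime used, and put $C=2B^2$. Neither depends on $\lambda$. The line above has slope $p_{s'}a/(p_sm)$. So, for $k$ beyond a computable threshold, the ratio $k'/k$ is within a factor $C$ of $\lambda^2$ for marks, and within a factor $C$ of $\lambda$ for all other steps.

Choose $\lambda$ so large that $\rho=\lfloor\lambda/C\rfloor$ satisfies $\rho^2>\lambda C$. Unmarked steps then have ratio in $[\rho,\rho^2)$. Marked steps have ratio at least $\lambda^2/C\ge\rho^2$. In particular, the conjunct $k'\ge2k$ excludes no step. Take $k_0=\operatorname{code}(s_0,2^e)$, where $s_0$ is the initial state and $e$ is large. ∎

**Proof of Theorem 10.** *Upper bounds.* The topological side conditions are decidable in real arithmetic. In case 1, validity is derivability in dL by Corollary 9, so it is $\Sigma^0_1$. In case 2, validity is derivability of all the compact instances in the proof of that corollary, so it is $\Pi^0_2$. In case 3, Theorem 8 shows that a formula is valid iff its sequent lies in every set closed under the rules of $\mathrm{dL}^\infty$. This condition is $\Pi^1_1$.

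*Construction.* Given a machine, take $H_1$ and $\rho$ from Lemma 12. Put
$$H_2\equiv k'\ge2k,\qquad H_3\equiv k'\ge2k\land k'\ge\rho k.$$
Take $\varpi,K$ from Lemma 11, and then $k_0\ge K$ from Lemma 12.

Let $w_j=(1+iy_j)/(1-iy_j)$ for $j=1,2$, and let $w_3=w_1w_2$. *Track $j$* consists of the readings for $w_j$ and the alarms for $H_j$. Let $R$ say that $t=0$, that $\zeta_0=\zeta=1$, and that all three tracks are initialized. This set is compact. On it the phases are small, so they satisfy $\xi_3=\xi_1+\xi_2$.

Let $\Sigma$ be the closed set given by $t\ge0$, $\zeta_0=1$ and $|\zeta|=1$. Let $P_c$ be the part of $\Sigma$ where some track raises its closed alarm. Define $O$ likewise from the open alarms. Then $P_c$ is closed, and $O\subseteq P_c$ is relatively open in $\Sigma$. Using Euclidean distance in the coordinates $(t,\zeta_0,\zeta,y_1,y_2)$, define the open set
$$P_o=\{z:\ 4\operatorname{dist}(z,O)<\operatorname{dist}(z,\Sigma\setminus O)\}\ \supseteq\ O.$$
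Arithmetic formulas for $R$, $P_c$ and $P_o$ are computable from the machine.

A solution from $R$ meets $P_o$ only if it meets $O$. To see this, let $z\in P_o$ lie on the solution, and let $\tilde z$ be its state at the nearest sampling time. The solution has speed $2$. The time difference is at most $\frac\pi2|\zeta_0-1|=\frac\pi2\operatorname{dist}(z,\Sigma)$. So
$$|z-\tilde z|\le4\operatorname{dist}(z,O)<\operatorname{dist}(z,\Sigma\setminus O),$$
which gives $\tilde z\in O$.

*From solutions to runs.* Suppose that a solution from $R$ avoids $O$. By Lemma 11(b), each $\xi_j$ is the value of an $H_j$-sequence. Let $X_j$ be the set of its terms after $k_0$. Each equation of $H_1$ contributes an atom with a positive coefficient of $k'$, so $H_1^\le$ fails when $\hat D=0$. Hence $X_1$ is infinite and describes an infinite run.

Put $d_k=1_{X_1}(k)+1_{X_2}(k)-1_{X_3}(k)$. Then $\sum_kd_k\theta^{-k}=0$ and $|d_k|\le2$. Since $2/(\theta-1)<1$, a first nonzero $d_k$ would outweigh all later terms. So all $d_k$ vanish, and $X_3$ is the disjoint union of $X_1$ and $X_2$.

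Each element of $X_2$ thus lies strictly between consecutive terms $k_i,k_{i+1}$ of the $H_1$-sequence. Relation $H_3$ forces $k_{i+1}\ge\rho^2k_i$, so this step is a mark. If $y_2\ne0$, then $X_2$ is nonempty and the run has a mark. If the solution avoids $P_c$, then track 2 never has $\hat D=0$ at a sampling time. In that case $X_2$ is infinite, and the run has infinitely many marks.

*From runs to solutions.* Let $k_0,k_1,\dots$ describe an infinite run. Put
$$X_1=\{k_i:i\ge1\},\qquad X_2=\{\rho k_i:\text{ the step from }k_i\text{ is a mark}\},\qquad X_3=X_1\cup X_2.$$
The union is disjoint, and each $X_j$, preceded by $k_0$, is an $H_j$-sequence. Let $\xi_j$ be its value, and put $y_j=\tan\pi\xi_j$ for $j=1,2$.

If there are infinitely many marks, Lemma 11(a) shows that the solution starts in $R$ and avoids $P_c$. If there are finitely many, that lemma still applies to tracks 1 and 3. For track 2, append $k,2k,4k,\dots$ to the sequence and let $k\to\infty$. This exhibits $\xi_2$ as a limit of values of infinite $H_2$-sequences. Being initialized is a closed condition, and so is not raising the open alarm at a given sampling time. So the solution starts in $R$ and avoids $O$. In both cases $y_2\ne0$ iff the run has a mark.

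*Hardness.* The two directions give the following equivalences.

| Formula | It is invalid iff the machine has |
|---|---|
| $R\to\langle\alpha_o\rangle P_o$ | an infinite run |
| $R\land y_2\ne0\to\langle\alpha_o\rangle P_o$ | an infinite run with a mark |
| $R\to\langle\alpha_o\rangle P_c$ | a run with infinitely many marks |

The first machine property is $\Pi^0_1$-hard [10]. For the second, let the machine guess an input in an increment loop, emit a mark, and then simulate a given program on that input. The property holds iff the program is not total, which is $\Sigma^0_2$-hard.

For the third, take a computable tree of finite sequences of natural numbers. Let the machine repeatedly guess a further entry. It stops if the extended sequence is outside the tree, and it emits a mark otherwise. The property holds iff the tree has an infinite branch, which is $\Sigma^1_1$-hard [7, 19]. Taking complements gives the three lower bounds. ∎

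**Proof of Corollary 13.** It suffices to show that validity of safety formulas is $\Pi^0_2$. The formulas derivable from them then form a $\Sigma^0_3$ set, so completeness would contradict Theorem 10.

Write an arithmetic set $S$ as a finite union of basic sets $\{e_i=0\land\bigwedge_jq_{ij}>0\}$. For integers $N\ge1$, define
$$
\begin{aligned}
Z_N&=\{|z|\le N\}\cap\textstyle\bigcup_i\{e_i=0\land\bigwedge_jNq_{ij}\ge1\},\\
d_N(z)&=\min(1,\operatorname{dist}(z,Z_N)),\\
S_N&=\{|z|\le N\}\cap\textstyle\bigcup_i\{e_i=0\land\bigwedge_jNq_{ij}\ge d_N(z)^N\}.
\end{aligned}
$$
The sets $S_N$ are compact, increase with $N$, and have computable arithmetic definitions. They lie in $S$, because $d_N(z)=0$ implies $z\in Z_N\subseteq S$.

Every analytic arc $\gamma:[0,\tau]\to S$ lies in some $S_N$. To see this, fix a time $s_0$. For large $N$, the point $\gamma(s_0)$ lies in $Z_N\subseteq S_N$. Hence $d_N(\gamma(s))\le L|s-s_0|$, where $L$ is a Lipschitz constant of $\gamma$. On a small open interval on each side of $s_0$, the arc stays in one basic set, and there $q_{ij}(\gamma(s))\ge c|s-s_0|^m$ for some $c>0$ and $m$. For large $N\ge m$ with $Nc\ge L^m$, these pieces lie in $S_N$. Compactness of $[0,\tau]$ gives the claim.

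So $R\to[\alpha\,\&\,Q]P$ is invalid iff, for some $N$, a solution goes from $R_N$ to $(\neg P)_N$ within $Q_N$ in time at most $N$. Compose the vector field with the nearest-point projection onto the ball of radius $N$. The new field is globally Lipschitz and has the same solutions inside the ball. Its flow $\Phi$ is computable by Euler's method. With distances truncated at $1$, the condition for $N$ says that
$$\min_{|z|\le N,\ 0\le\tau\le N}\Big(\operatorname{dist}(z,R_N)+\max_{0\le s\le\tau}\operatorname{dist}(\Phi_s(z),Q_N)+\operatorname{dist}(\Phi_\tau(z),(\neg P)_N)\Big)=0.$$
The minimum is a uniformly computable real, so its vanishing is $\Pi^0_1$. Invalidity is therefore $\Sigma^0_2$. ∎

**Proof of Corollary 14.** Two standard facts are used [19, 20]. The least fixed point of a monotone arithmetical operator on sets of natural numbers is the union of its stages below $\omega_1^{\mathrm{CK}}$. Each of these stages is hyperarithmetical.

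For a set $X$ of sequents, let $\Psi(X)$ be the closure under dL of the conclusions of Arch whose premises lie in $X$. This operator is monotone and arithmetical. Its stage $\mu$ consists of the sequents of depth at most $\mu$, and its least fixed point is derivability in $\mathrm{dL}^\infty$. Theorem 8 and the first fact give the upper bound.

Suppose that some $\mu<\omega_1^{\mathrm{CK}}$ bounded the depth of all valid formulas $R\to\langle\alpha_o\rangle P$ with compact $R$ and closed $P$. By soundness and the second fact, these formulas would form a hyperarithmetical set. This contradicts their $\Pi^1_1$-completeness. ∎
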